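\documentclass[a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\comp}{\operatorname{comp}}
\newcommand{\gnd}{\operatorname{gnd}}
\newcommand{\mgu}{\operatorname{mgu}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\sclrule}[4]{\par\medskip\noindent\makebox[13ex][l]{\bfseries #1}$#2\;\Rightarrow_{\text{SCL}}\;#3$\par\smallskip\noindent #4\par}

\title{SCL(FOL) Sharpened: Static Non-Redundancy of Asserting Runs, Exact Learning Bounds, and Guarded Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular runs of the SCL calculus for first-order logic without equality learn only non-redundant clauses. However, the ordering behind this guarantee changes from conflict to conflict, and termination rests on an externally supplied bound on the atoms. This paper strengthens both properties.
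First, we consider asserting runs: regular runs without restarts that propagate with each clause directly after learning it. All clauses learned in a finite asserting run are non-redundant for one static criterion, given by a semantic tree. If the trails have length at most $\ell$, then at most $2^{\ell-1}-1$ clauses are learned, however many atoms are used.
Second, we determine the worst case on $n$ atoms exactly. It is $3^n-2^n-1$ learned clauses for regular runs and $2^{n-1}-1$ for asserting runs, and no strategy improves on the latter.
Last, after a standard clausification and with a blocking test in place of the bound, suitable regular strategies decide the equality-free triguarded and loosely guarded fragments, the latter in optimal doubly exponential time.
\end{abstract}

\section{Introduction} \label{sec:intro}

Saturation-based theorem provers generate many clauses that they later discard as redundant. The SCL calculus (``Clause Learning from Simple Models'')~\cite{FW19} is designed to avoid this work. It keeps a trail of ground literals and resolves non-ground clauses only when the trail falsifies one of them. Bromberger, Schwarz and Weidenbach~\cite{BSW23} proved that the clauses learned in this way are non-redundant in every \emph{regular} run. Regularity gives priority to conflicts and forbids decisions that cause one, but does not ask for exhaustive propagation. From non-redundancy they derived termination and completeness for runs whose atoms stay below a literal $\beta$.

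These guarantees have two limits. A learned clause is non-redundant for the ordering induced by the current trail, which differs from one conflict to the next. The only criterion shown in~\cite{BSW23} to hold throughout a run comes from the subset ordering. Moreover, termination is obtained by counting clauses over the finitely many atoms below $\beta$. A run that stops without a refutation therefore says nothing about satisfiability, unless $\beta$ is known to be large enough, as it is for the Bernays-Sch\"onfinkel fragment.

Our main result addresses both limits at the price of one propagation per learned clause. Call a segment of a regular run \emph{asserting} if it does not restart and propagates with each learned clause directly after backtracking. For every finite asserting segment there is a single semantic tree for which all its learned clauses are non-redundant (Theorem~\ref{theo:static}). A semantic tree is an atom ordering that may depend on the truth values of earlier atoms, and its redundancy criterion generalizes the usual one for a fixed atom ordering. The non-redundancy theorem of~\cite{BSW23} is the case of a segment with one conflict. The same theorem bounds the number of learned clauses by $2^{\ell-1}-1$, where $\ell$ is the maximal trail length. So asserting runs terminate whenever their trails are of bounded length, even if infinitely many atoms are available. Regular runs do not have this property.

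The bound is optimal, and the hypothesis cannot be dropped (Theorem~\ref{theo:exact}). On $n$ atoms, the worst case for regular runs is exactly $3^n-2^n-1$ learned clauses, and for $n\geq 2$ no semantic tree on these atoms accounts for the run we construct to attain it. The worst case for asserting runs is exactly $2^{n-1}-1$, and there are clause sets on which every SCL refutation needs that many.

Finally, we replace $\beta$ by a blocking test that certifies a model of the whole input. This applies to two equality-free fragments whose standard clause forms have infinite Herbrand universes. Asserting runs decide the triguarded fragment, which contains the guarded and the two-variable fragment (Theorem~\ref{theo:tgf}). A second strategy, regular but not asserting, decides the loosely guarded fragment in doubly exponential time, and in singly exponential time if the arity of the clause form is fixed (Theorem~\ref{theo:lgf}). Both time bounds match the complexity of the problem. This strategy depends on delayed propagation and on the learned clauses being non-ground.

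Section~\ref{sec:related} discusses earlier work and the ideas we take from it. Section~\ref{sec:prelim} fixes the notation and introduces tree redundancy. Section~\ref{sec:rules} recalls the calculus and proves the results for arbitrary clause sets. Section~\ref{sec:decide} contains the decision procedures, and Section~\ref{sec:conclusion} concludes.

\section{Related Work} \label{sec:related}

The closest work is~\cite{BSW23} together with its Isabelle/HOL formalization by Bromberger, Desharnais and Weidenbach~\cite{BDW23}. The formalization simplifies the calculus and strengthens the non-redundancy statement, but still uses trail-induced orderings and a bound on the atoms. Bromberger, Jain and Weidenbach~\cite{BJW23} make SCL follow one fixed ordering on ground clause sets by prescribing its decisions. Asserting runs leave the decisions free. The recent calculus ICLF of Briefs and Weidenbach~\cite{BW26} simulates SCL and offers more liberal conflict analysis and backtracking. Its non-redundancy guarantees again refer to trail-induced orderings.

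Propagating with a clause as soon as it is learned is standard in propositional CDCL~\cite{MS99}, where it gives termination by a measure on trails~\cite{NOT06}. An upper bound of $2^n$ learned clauses is known for propositional CDCL with eager propagation~\cite{BFLW18}. Our count is a first-order relative of these arguments. It has to allow for a Backtrack rule that jumps according to another instance of the learned clause and may flip a propagated literal. Semantic trees and their failure nodes are classical~\cite{KH69}, and ordering-based redundancy is due to Bachmair and Ganzinger~\cite{BG01}.

The guarded and loosely guarded fragments were introduced in~\cite{ANB98,vB97}. Gr\"adel~\cite{Gr99} showed that they are 2EXPTIME-complete. Hardness holds without equality, already for guarded existential rules, where fixed arity gives EXPTIME-hardness~\cite{CGK13}. The triguarded fragment is due to Rudolph and \v{S}imkus~\cite{RS18}, see also~\cite{KRS26}. Without equality it is N2EXPTIME-complete, and NEXPTIME-complete for fixed arity. Saturation-based procedures for guarded fragments are given in~\cite{GN99,Ka06,ZS20}.

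The decidability and complexity of these fragments are thus known. What we add is that the rules of SCL decide them, with non-redundant learning. Our stopping test adapts blocking from tableau calculi~\cite{HT02}, and our model construction follows the type-based constructions of~\cite{Gr99,RS18}. The shape of the learned clauses in the loosely guarded case resembles that in resolution with selected guards~\cite{GN99}. Among other conflict-driven calculi, SGGS decides the stratified fragment and several others, but with sign-based guidance it can diverge on guarded and two-variable inputs~\cite{BW23}.

\section{Preliminaries} \label{sec:prelim}

We use the notation of~\cite{BSW23} for first-order logic without equality. Clauses are multisets of literals, $\bot$ is the empty clause, $\comp(L)$ is the complement of $L$, and $\gnd(M)$ is the set of ground instances of a clause set $M$. A \emph{closure} $C\cdot\sigma$ pairs a clause with a grounding substitution. Most general unifiers are idempotent. The input $N$ is finite and does not contain $\bot$, and the signature contains a constant. An atom is \emph{over} a set if all its arguments lie in that set.

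A \emph{trail} $\Gamma$ is a finite sequence of ground literals with pairwise different atoms. These atoms and their literals are \emph{defined} in $\Gamma$. A ground clause is \emph{false} in $\Gamma$ if the complements of all its literals occur in $\Gamma$. We say that $\Gamma$ \emph{falsifies} a clause if some ground instance of it is false in $\Gamma$, and that $\Gamma$ is \emph{conflict-free} for $M$ if it falsifies no clause of $M$.

Let $\prec$ be a well-founded total ordering on ground literals, extended to clauses as multisets. The ordering $\prec_\Gamma$ induced by $\Gamma=L_1,\ldots,L_n$ starts with $L_1,\comp(L_1),\ldots,L_n,\comp(L_n)$ and continues with the undefined literals.

\begin{definition}[Clause Redundancy~\cite{BSW23}]
A clause $C$ is \emph{redundant} for $M$ and $\prec$ if each ground instance $C'$ of $C$ belongs to $\gnd(M)$ or is entailed by $\{D\in\gnd(M)\mid D\prec C'\}$.
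\end{definition}

\begin{definition}[Tree Redundancy]
A \emph{semantic tree} $T$ on a finite set $\At$ of ground atoms is a binary tree of trails with root $\epsilon$. Its leaves are the nodes that define all of $\At$. Every other node $X$ has the two children $X,A$ and $X,\neg A$ for one atom $A\in\At$ undefined in $X$. A clause $C$ is \emph{$T$-redundant} for $M$ if no node of $T$ that is conflict-free for $M$ falsifies $C$.
\end{definition}

A $T$-redundant clause stays so when $M$ grows, and adding it to $M$ does not change which nodes are conflict-free. Tautologies and subsumed clauses are $T$-redundant for every $T$. The criterion goes beyond subsumption: if $T$ branches on $P$ first, then $Q$ is $T$-redundant for $\{P\lor Q,\neg P\lor Q\}$. The next lemma compares it with orderings.

\begin{lemma}[Nodes and Orderings] \label{lem:order}
Let the trail $X$ be conflict-free for $M$ and falsify $C$. Then $C$ is not redundant for $M$ and any ordering in which the literals defined in $X$ precede all others.
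\end{lemma}
\begin{proof}
Let $C\sigma$ be false in $X$. All literals of a clause $D\in\gnd(M)$ with $D\preceq C\sigma$ are defined in $X$. As $D$ is not false in $X$, it is true in $X$. So $C\sigma\notin\gnd(M)$, and any interpretation extending $X$ satisfies the smaller instances but not $C\sigma$.
\end{proof}

The lemma applies to $\prec_\Gamma$ whenever $X$ is a prefix of $\Gamma$. It also shows that if all branches of $T$ list the atoms in the same order, then every clause that is redundant for the corresponding literal ordering is $T$-redundant.

\section{SCL Rules and Properties} \label{sec:rules}

A state is a tuple $(\Gamma;N;U;D)$ of a trail, the input clauses, the learned clauses, and either $\top$ or a conflict closure. Each trail literal is marked as a decision, $L^d$, or carries the closure that propagated it, its \emph{reason}. We ignore these annotations when comparing trails. Runs start in $(\epsilon;N;\emptyset;\top)$, and ``conflict-free'' refers to the current set $N\cup U$.

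The rules are those of~\cite{BSW23} up to three points of presentation. We omit the decision counter, which the trail determines. We omit $\beta$, so that the bounded runs of~\cite{BSW23} are the runs whose atoms stay below $\beta$, and their rule Grow becomes Restart. Finally, Decide may choose any undefined literal. In~\cite{BSW23} this is achieved by adding the tautologies $P(\bar x)\lor\neg P(\bar x)$, which never propagate and are never false.

The first four rules build the trail.

\sclrule{Propagate}{(\Gamma;N;U;\top)}{(\Gamma,L\sigma^{(C_0\lor L)\delta\cdot\sigma};N;U;\top)}
{provided $C_0\lor C_1\lor L\in N\cup U$ with grounding $\sigma$, $C_0\sigma$ is false and $L\sigma$ is undefined in $\Gamma$, all literals of $C_1\sigma$ equal $L\sigma$, and $\delta$ is the mgu of $L$ and the literals of $C_1$}

\sclrule{Decide}{(\Gamma;N;U;\top)}{(\Gamma,L^d;N;U;\top)}
{provided the ground literal $L$ is undefined in $\Gamma$}

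\sclrule{Conflict}{(\Gamma;N;U;\top)}{(\Gamma;N;U;D\cdot\sigma)}
{provided $D\in N\cup U$ and $D\sigma$ is false in $\Gamma$}

\sclrule{Restart}{(\Gamma;N;U;\top)}{(\epsilon;N;U;\top)}{}

\noindent
The other four rules analyze a conflict. Each Resolve step uses a copy of the reason with fresh variables.

\sclrule{Skip}{(\Gamma,L;N;U;D\cdot\sigma)}{(\Gamma;N;U;D\cdot\sigma)}
{provided $\comp(L)\notin D\sigma$}

\sclrule{Factorize}{(\Gamma;N;U;(D\lor L\lor L')\cdot\sigma)}{(\Gamma;N;U;(D\lor L)\eta\cdot\sigma)}
{provided $L\sigma=L'\sigma$ and $\eta=\mgu(L,L')$}

\sclrule{Resolve}{(\Gamma;N;U;(D\lor L')\cdot\sigma)}{(\Gamma;N;U;(D\lor C)\eta\cdot\sigma\delta)}
{provided $\Gamma$ ends with $L\delta^{(C\lor L)\cdot\delta}$, $L\delta=\comp(L'\sigma)$, and $\eta=\mgu(L,\comp(L'))$}

\sclrule{Backtrack}{(\Gamma;N;U;(D\lor L)\cdot\sigma)}{(\Gamma_0;N;U\cup\{D\lor L\};\top)}
{provided $\Gamma$ ends with the decision $\comp(L\sigma)$, $L\sigma\notin D\sigma$, and $\Gamma_0,K$ is the shortest prefix of $\Gamma$ that falsifies $D\lor L$}

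\medskip
Backtrack \emph{learns} the clause $D\lor L$, and we call $K$ its \emph{retracted literal}. A run \emph{derives $\bot$}, and then stops, if its conflict clause becomes empty. A \emph{conflict analysis} consists of the steps from an application of Conflict to the next Backtrack or to $\bot$. Its first trail is the \emph{conflict trail}.

We use the following part of the soundness theorem~\cite[Theorem~6]{BSW23}, which does not involve $\beta$. In every reachable state $N\models U$, and a conflict closure $C\cdot\sigma$ satisfies $N\models C$ and has $C\sigma$ false in the current trail. In particular, $N$ is unsatisfiable if a run derives $\bot$.

\begin{lemma}[Progress] \label{lem:progress}
(a) Let $\Gamma$ be conflict-free and $L$ undefined in $\Gamma$. If $\Gamma,L$ falsifies $C\in N\cup U$, then Propagate can add $\comp(L)$ to $\Gamma$ with the false instance of $C$.
(b) A conflict analysis cannot get stuck and is finite.
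\end{lemma}
\begin{proof}
(a) The false instance consists of at least one copy of $\comp(L)$ and of literals false in $\Gamma$.

(b) Let $C\cdot\sigma$ be the conflict closure, with $C\neq\bot$. Then the trail $\Gamma$ has a last literal $K$. Let $i$ count the occurrences of $\comp(K)$ in $C\sigma$. If $i=0$, Skip applies. Otherwise Resolve applies if $K$ is propagated, and Factorize or Backtrack applies if $K$ is a decision. Skip, Resolve and Factorize decrease $(|\Gamma|,i,|C|)$ lexicographically.
\end{proof}

\begin{definition}[Regular Runs~\cite{BSW23}]
A run is \emph{regular} if it applies Conflict whenever possible and Decide only if the resulting trail is conflict-free.
\end{definition}

By Lemma~\ref{lem:progress}(a), a regular run can extend a conflict-free trail by any undefined atom, in at least one polarity. The following lemma is the core of the non-redundancy proof in~\cite{BSW23}. We prove it in the form we need.

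\begin{lemma}[Learning in Regular Runs] \label{lem:regular}
Suppose a regular run applies Backtrack to $(\Gamma';N;U;C\cdot\sigma)$. Then $\Gamma'$ is a proper prefix of the conflict trail and is conflict-free for $N\cup U$. The trail after the step is conflict-free for $N\cup U\cup\{C\}$.
\end{lemma}
\begin{proof}
We prove this together with an invariant for states with status $\top$: all proper prefixes of the trail are conflict-free, and so is the trail itself unless it ends with a propagated literal. The invariant holds for the empty trail. Decide and Propagate preserve it, because they are applied only to conflict-free trails and Decide also produces one. Hence a conflict trail ends with a propagated literal. Its prefix $\Gamma'$ ends with a decision, so it is proper and conflict-free. The new trail $\Gamma_0$ is a prefix of $\Gamma'$ and does not falsify $C$, by minimality. This restores the invariant.
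\end{proof}

\begin{definition}[Asserting Runs]
A segment of a regular run is \emph{asserting} if it starts in a state with status $\top$, contains no Restart, and every Backtrack that is not its last step is directly followed by the propagation of $\comp(K)$ with the learned clause, where $K$ is the retracted literal. A run is asserting if all its finite initial segments are.
\end{definition}

By Lemmas~\ref{lem:regular} and~\ref{lem:progress}(a), the required propagation is always possible. No other propagation is imposed.

\begin{example}
The clause set
\[\{R(x_1,\ldots,x_n,a,b),\ P\lor Q,\ P\lor\neg Q,\ \neg P\lor Q,\ \neg P\lor\neg Q\}\]
is used in~\cite{BSW23} to show that exhaustive propagation can produce trails of length $2^n$. An asserting run may decide $P$, propagate $Q$, learn and propagate $\neg P$, propagate $Q$ again, and derive $\bot$. Its trails have length at most two.
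\end{example}

\begin{theorem}[Static Non-Redundancy] \label{theo:static}
Consider a finite asserting segment of a regular run. Let $\At$ be the set of atoms on its trails, and let $\ell\geq1$ bound their lengths. Then there is a semantic tree $T$ on $\At$ that contains all these trails, and the following hold.
\begin{enumerate}
\item No clause learned in the segment is $T$-redundant for the set $N\cup U$ to which it is added. This is witnessed by a prefix of its conflict trail.
\item The segment learns at most $2^{\ell-1}-1$ clauses.
\end{enumerate}
\end{theorem}
\begin{proof}
An \emph{extension} of a trail $X$ is a Decide or Propagate step of the segment applied to $X$. We regard the first trail of the segment as built, literal by literal, by further extensions that precede the segment. We claim that every extension of $X$ except the first is a propagation, and adds the complement of the literal added by the previous extension of $X$.

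Consider such a later extension, and let the previous one have added $K$. In between, some conflict analysis removed this occurrence of $K$. Its conflict trail had the prefix $X,K$, and it ended with a Backtrack to a prefix $\Gamma_0$ of $X$. Let $K'$ be the retracted literal. If $\Gamma_0\neq X$, then $\Gamma_0,K'$ is a prefix of $X$, so $X$ falsifies the learned clause. Since clauses are never removed, regularity would forbid any further extension of $X$. Therefore $\Gamma_0=X$ and $K'=K$. The step after this Backtrack propagates $\comp(K)$, and it is the next extension of $X$. This proves the claim.

So all extensions of $X$ use the same atom. Build $T$ from the root by branching on this atom at every node that has an extension, and on any undefined atom of $\At$ at the other inner nodes. By induction on their length, all trails of the segment are nodes of $T$.

Let $C$ be learned by a Backtrack step applied to the trail $\Gamma'$. This node falsifies $C$ by soundness, and it is conflict-free for the earlier clauses by Lemma~\ref{lem:regular}. This proves~1.

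Write $\Gamma'=X,L$, where $L$ is a decision, and assign the node $X$ to this Backtrack step. By the claim, $L$ was added by the first extension of $X$. So $X$ determines $\Gamma'$. After the step $\Gamma'$ is never conflict-free again, so by Lemma~\ref{lem:regular} no later Backtrack is applied to it. The assignment is therefore injective. As $\Gamma'$ is a proper prefix of the conflict trail, $|X|\leq\ell-2$. A binary tree has at most $2^{\ell-1}-1$ nodes of depth at most $\ell-2$. This proves~2.
\end{proof}

In any regular run, a single conflict analysis is an asserting segment. For such a segment, part~1 and Lemma~\ref{lem:order} give the non-redundancy theorem~\cite[Theorem~13]{BSW23}. For longer segments, one criterion serves all conflicts. The tree depends on the run, but it is never revised: once a node has been extended, its atom is fixed. Part~2 yields termination and completeness without $\beta$ and without Grow.

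\begin{corollary}[Termination and Completeness] \label{cor:term}
(a) An asserting run whose trails have bounded length is finite.

(b) Let $A_1,A_2,\ldots$ enumerate the ground atoms. Consider asserting runs that, at each even trail position, use the first atom of the enumeration that is undefined to the left of it. If $N$ is unsatisfiable, every maximal such run derives $\bot$.
\end{corollary}
\begin{proof}
(a) Between two conflict analyses the trail only grows, and each analysis is finite. So an infinite run would learn infinitely many clauses, contradicting Theorem~\ref{theo:static}.

(b) By Herbrand's theorem there is a $j$ such that no conflict-free trail defines all of $A_1,\ldots,A_j$. A trail of length $2j$ defines them all, so no trail is longer, and the run is finite by~(a). It cannot stop at a conflict-free trail. Indeed, after a Backtrack the literal $\comp(K)$ has the atom and position of $K$ and is therefore permitted. At any other conflict-free trail the first undefined atom can be added. By Lemma~\ref{lem:progress}(b) the run stops at $\bot$.
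\end{proof}

\begin{example}
Part~(a) fails for regular runs without restarts. Take $N=\{P(a),\ \neg P(x)\lor P(f(x))\}$. For $i=0,1,2,\ldots$, decide $\neg P(f^{i+1}(a))$ and propagate the unit clause $P(f^i(a))$. The resulting conflict teaches $P(f^{i+1}(a))$ and leads back to the empty trail. This run is regular and infinite, and its trails have length at most two.
\end{example}

We now determine the worst cases. Let $N_n$ consist of the $2^n$ clauses that contain each of the propositional atoms $P_1,\ldots,P_n$ exactly once.

\begin{theorem}[Exact Learning Bounds] \label{theo:exact}
Let $n\geq1$, and consider runs whose trails contain at most $n$ different atoms altogether.
\begin{enumerate}
\item A regular run learns at most $3^n-2^n-1$ clauses. Some regular run on $N_n$ without restarts attains this bound. If $n\geq2$, then for every semantic tree $T$ on $\{P_1,\ldots,P_n\}$ this run learns a $T$-redundant clause.
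\item An asserting run learns at most $2^{n-1}-1$ clauses. Every run that derives $\bot$ from $N_n$, regular or not, applies Backtrack at least $2^{n-1}-1$ times. In particular, the bound is attained.
\end{enumerate}
\end{theorem}
\begin{proof}
1. For a Backtrack step with conflict closure $C\cdot\sigma$, consider the set of literals of $C\sigma$. It is non-empty and has no complementary pair. By Lemma~\ref{lem:regular} it misses the last atom of the conflict trail, and it differs from the sets of all earlier steps. There are $3^n-2^n-1$ such sets.

For the lower bound, consider clauses over $P_1,\ldots,P_n$ in which no atom occurs twice. For a trail $\Gamma$ let $C_\Gamma$ be the disjunction of the complements of its literals. We maintain that the trail is conflict-free and consists of decisions, and that $N_n\cup U$ is closed under supersets among these clauses. This holds initially. Apply Decide as long as regularity permits, and let $\Gamma$ be the resulting trail. For each undefined literal $L$ the trail $\Gamma,L$ falsifies a clause, so $C_\Gamma\lor\comp(L)$ is present by closure. Some atom $A$ is undefined, since every total trail falsifies a clause of $N_n$. Propagate $A$ with $C_\Gamma\lor A$ and apply Conflict to $C_\Gamma\lor\neg A$. Resolve, Factorize and Skip yield the conflict clause $C_\Gamma$ on the trail $\Gamma$.

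If $\Gamma\neq\epsilon$, Backtrack learns $C_\Gamma$ and removes the last decision. Closure under supersets is preserved, because all extensions of $C_\Gamma$ by one literal are present. We repeat the construction. By the upper bound, the case $\Gamma=\epsilon$ is eventually reached. Then all unit clauses are present, hence all $3^n-1$ non-empty clauses. Only $2^n$ of them are input clauses.

Now let $T$ be a semantic tree on the $n$ atoms. Each learned clause that is not $T$-redundant falsifies a node that was conflict-free until then. This node is neither the root nor a leaf, so there are at most $2^n-2$ such clauses. For $n\geq2$ this is less than $3^n-2^n-1$.

2. The upper bound is Theorem~\ref{theo:static} with $\ell=n$. Every proper subset of $N_n$ is satisfiable. So in a refutation each of the $2^n$ input clauses is used in some conflict analysis, as its first conflict clause or as a reason. An input clause can only be the reason for the last of $P_1,\ldots,P_n$ on the trail. Hence one analysis uses at most two input clauses. There are thus at least $2^{n-1}$ analyses, and all but the last end with Backtrack. An asserting refutation exists by Corollary~\ref{cor:term}.
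\end{proof}

The run in part~1 decides only literals of $N_n$, so it is a run of the calculus of~\cite{BSW23} exactly as stated there.

\section{SCL Decision Procedures} \label{sec:decide}

We now turn to inputs on which SCL can also establish satisfiability, although it only ever sees a finite part of the Herbrand base.

\begin{definition}[Guarded Clause Sets]
A \emph{witness clause} $e$ has the form
\[\neg G_e(\bar x)\lor H_e(\bar x,f_1(\bar x),\ldots,f_r(\bar x)),\]
where $\bar x$ is a non-empty tuple of distinct variables, $r\geq1$, and the $f_j$ are distinct and occur in no other input clause. A clause is \emph{flat} if all its arguments are variables or constants. A flat clause is \emph{loosely guarded} if any two of its variables, equal or not, occur together in a negative literal. It is \emph{triguarded} if one negative literal contains all its variables or if it has at most two variables. A clause set is loosely guarded, or triguarded, if it consists of witness clauses and flat clauses of the respective kind.
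\end{definition}

The usual structural transformation maps equality-free loosely guarded and triguarded sentences, with constants, to equisatisfiable clause sets of these kinds in polynomial time. Take the negation normal form, introduce an atom $Q_\psi(\bar x)$ for each subformula $\psi$ with free variables $\bar x$, and assert the atom of the whole sentence. Literals, conjunctions and disjunctions give flat clauses in which $\neg Q_\psi(\bar x)$ contains all variables. A subformula $\psi=\forall\bar y\,(A_1\land\dots\land A_i\to\chi)$ gives $\neg Q_\psi\lor\neg A_1\lor\dots\lor\neg A_i\lor Q_\chi$, where $i=0$ for an unguarded quantifier. The guard condition of each fragment makes this a clause of the respective kind. A subformula $\psi=\exists\bar y\,\chi$ gives $\neg Q_\psi(\bar x)\lor H_\psi(\bar x,\bar f(\bar x))$ and $\neg H_\psi(\bar x,\bar y)\lor Q_\chi$. The former is a witness clause, or a ground flat clause if $\bar x$ is empty.

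Fix such a set $N$ and its signature. Let $E$ be the set of witness clauses, $\Co$ the set of constants, $q=|\Co|$, $p$ the number of predicates, and $w$ their maximal arity. Put
\[m=p\,(w+q)^w \qquad\text{and}\qquad \mu=|E|\,m\,2^m .\]

A \emph{site} is either the \emph{root} $v_0$ or a pair $v=(e,\bar t)$ of a witness clause and ground terms for its variables. The \emph{new terms} of $(e,\bar t)$ are $f_1(\bar t),\ldots,f_r(\bar t)$. Its \emph{bag} $B_v$ consists of $\Co$, the components of $\bar t$, and the new terms. Let $\At_v$ be the set of atoms over $B_v$ that have a new term of $v$ as an argument. For the root, $B_{v_0}=\Co$ and $\At_{v_0}$ contains all atoms over $\Co$. A bag has at most $w+q$ elements, so there are at most $m$ atoms over it. Each non-constant ground term is new at exactly one site, and for $v\neq v_0$ the deepest arguments of an atom in $\At_v$ are new at $v$. Hence the sets $\At_v$ are pairwise disjoint.

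A trail $\Gamma$ \emph{requests} $(e,\bar t)$ if $G_e(\bar t)\in\Gamma$. The \emph{interface} of $(e,\bar t)$ is the set of atoms over $\Co\cup\bar t$. Two sites $(e,\bar t)$ and $(e,\bar s)$ with defined interfaces are \emph{similar} if $t_i\mapsto s_i$ and the identity on $\Co$ together form a bijection from $\Co\cup\bar t$ to $\Co\cup\bar s$ that preserves truth values in $\Gamma$. A similarity class is determined by $e$, by the pattern of equalities and constants in $\bar t$, for which there are at most $m$ choices, and by at most $m$ truth values. So there are at most $\mu$ classes.

\begin{definition}[Closed Trails]
A conflict-free trail is \emph{closed} if there is a set $V\ni v_0$ of sites such that all atoms over $B_v$ are defined for each $v\in V$, and every requested site is similar to a site in $V$. It is \emph{strongly closed} if moreover all atoms over $\bigcup_{v\in V}B_v$ are defined.
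\end{definition}

\begin{lemma}[Closed Trails Certify Models] \label{lem:model}
If $N$ is loosely guarded and has a closed trail $\Gamma$, or $N$ is triguarded and has a strongly closed trail $\Gamma$, then $N$ is satisfiable.
\end{lemma}
\begin{proof}
We build a domain containing $\Co$ and assign truth values to atoms over it, step by step. A \emph{chart} is a finite set $B\supseteq\Co$ of elements with a map $h\colon B\to\bigcup_{v\in V}B_v$ that fixes $\Co$, such that for each atom $A$ over $B$ the atom $h(A)$ is defined in $\Gamma$ and $A$ has been assigned the same value. We maintain that each element lies in a chart and each atom with a value is over a chart. We start with the chart $(\Co,\mathrm{id})$.

A \emph{witness step} treats a clause $e\in E$ and a tuple $\bar d$ with $G_e(\bar d)$ true, once for each such pair. Choose a chart $(B,h)$ containing $\bar d$. The site $(e,h(\bar d))$ is requested, so it is similar to some $(e,\bar s)\in V$ by a bijection $g$. Add fresh elements $d'_1,\ldots,d'_r$. Map $B'=\Co\cup\bar d\cup\bar d'$ by $g\circ h$ on the old elements and by $d'_j\mapsto f_j(\bar s)$ on the fresh ones. Give each atom over $B'$ that contains a fresh element the value of its image. The other atoms over $B'$ agree with their images by similarity, so we obtain a chart. Interpret $f_j(\bar d)$ as $d'_j$. The instance of $e$ for $\bar s$ is defined and not false in $\Gamma$, and $G_e(\bar s)$ is true. So $H_e(\bar d,\bar d')$ is true.

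In the triguarded case we also use \emph{pair steps}. Such a step treats two elements $d,d'$ that lie in no common chart. Choose a chart for each, with maps $h$ and $h'$, and map $\Co\cup\{d,d'\}$ by $d\mapsto h(d)$ and $d'\mapsto h'(d')$. The atoms over this set that contain both elements have no value yet. They receive the values of their images, which exist by strong closedness. The other atoms already agree with their images.

Perform all steps in a fair order. Then make the remaining atoms false and choose the remaining function values arbitrarily. All witness clauses hold. Suppose a flat clause is false under a variable assignment $\nu$. It suffices to find a chart $(B,h)$ containing all values of $\nu$, since then $h\circ\nu$ gives an instance that is false in $\Gamma$.

In the triguarded case, either a true atom contains all values, or there are at most two values. Both give a chart. In the loosely guarded case, the first chart suffices if all values are constants. Otherwise let $\nu(x)$ be a value that was created last, in a witness step with chart $B'$. For any variable $y$, a negative literal containing $x$ and $y$ yields a true atom that contains $\nu(x)$, $\nu(y)$, and no element of a later step. A witness step assigns values only to atoms that contain one of its fresh elements. So this atom received its value in the step that created $\nu(x)$, and $\nu(y)\in B'$.
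\end{proof}

The \emph{free strategy} maintains a set $V$ of sites, initially $\{v_0\}$. It defines the atoms over $\bigcup_{v\in V}B_v$ by arbitrary regular Decide and Propagate steps. When all of them are defined and the trail is conflict-free, it adds to $V$ a requested site that is similar to no site in $V$, and stops if there is none. Conflicts are analyzed in any way. After a Backtrack with retracted literal $K$, it resets $V$ to its value at the time when $K$ was added and propagates $\comp(K)$.

\begin{theorem}[SCL Decides the Triguarded Fragment] \label{theo:tgf}
Let $N$ be triguarded and $\ell=p\,(q+w\mu)^w$. Every run of the free strategy has trails of length at most $\ell$, learns at most $2^{\ell-1}-1$ clauses, and terminates. It derives $\bot$ if and only if $N$ is unsatisfiable.
\end{theorem}
\begin{proof}
Outside conflict analysis, a site stays in $V$ only while the trail at the time of its addition is a prefix of the current trail. So the non-root sites in $V$ have defined interfaces and are pairwise dissimilar, and there are at most $\mu$ of them. Each adds at most $w$ terms to the union of the bags. Thus trails have length at most $\ell$. The run is asserting, so Theorem~\ref{theo:static} and Corollary~\ref{cor:term}(a) apply. By Lemma~\ref{lem:progress} it stops only at $\bot$ or at a strongly closed trail. Soundness and Lemma~\ref{lem:model} finish the proof.
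\end{proof}

This bound on the number of learned clauses is triply exponential in general and doubly exponential for fixed $w$, as one expects of a deterministic procedure for problems that are N2EXPTIME-complete and NEXPTIME-complete, respectively. For loosely guarded sets we save one exponential. The idea is to make each learned clause so general that it applies to all similar sites at once.

A \emph{block trail} is a concatenation $\Gamma_{v_0}\Gamma_{v_1}\cdots\Gamma_{v_n}$ of \emph{blocks} with the following properties. For $i\geq1$, the site $v_i$ is requested by the earlier blocks and is similar to no earlier site. The block $\Gamma_v$ consists of negative decisions followed by positive propagations, all on atoms of $\At_v$. Every block except possibly the last defines all of $\At_v$. If $v_i=(e,\bar t)$, then $G_e(\bar t)$ lies in an earlier block, so $\bar t$ lies in an earlier bag. Induction on $i$ gives two facts.
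\begin{itemize}
\item[(B1)] The atoms over $B_{v_i}$ that are not in $\At_{v_i}$ are defined in earlier blocks.
\item[(B2)] Each non-constant term in $B_{v_i}$ is new at one of $v_1,\ldots,v_i$.
\end{itemize}

The \emph{block strategy} starts with the root and builds the block of a site $v$ in two phases. In the first phase it decides $\neg A$ for undefined atoms $A\in\At_v$, in any order, as long as regularity permits. Let $\Gamma^*$ be the resulting trail. For each remaining $A\in\At_v$, some clause instance is false in $\Gamma^*,\neg A$. In the second phase these atoms are propagated one by one with these instances, and Conflict is applied as soon as possible. If the block is completed without a conflict, the strategy continues with a requested site that is similar to no site of the trail, and stops if there is none.

Conflicts are analyzed in \emph{rounds}. Given the conflict closure $D\cdot\sigma$, let $v$ be the last site whose block contains an atom of $D\sigma$. A round applies Skip and Resolve until the later blocks and the propagated part of $\Gamma_v$ are gone, and then applies Factorize exhaustively. If an atom of $\At_v$ remains in the ground conflict clause, the strategy skips to the last decision whose complement occurs there and applies Backtrack. Otherwise the next round starts, unless the clause is $\bot$. We will see that the retracted literal is always a decision. The strategy resumes with the first phase of the block of that literal.

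For $e\in E$, call $C$ an \emph{$e$-clause} if there is a tuple $\bar u$ of variables and constants such that
\begin{itemize}
\item $\neg G_e(\bar u)\in C$,
\item each argument in $C$ is a constant, a component of $\bar u$, or a term $f_j(\bar u)$ with $f_j$ from $e$, and
\item some literal contains a term $f_j(\bar u)$, and all such literals are positive.
\end{itemize}
The witness clause $e$ is an $e$-clause. A clause is \emph{admissible} if it is a loosely guarded flat clause or an $e$-clause for some $e$.

\begin{lemma}[Locality] \label{lem:local}
Let $C\neq\bot$ be admissible, let $C\sigma$ be false in a block trail, and let $v$ be the last site whose block contains an atom of $C\sigma$. Then all arguments of $C\sigma$ lie in $B_v$. Moreover:
\begin{itemize}
\item[(a)] If $C$ is flat, each of its variables occurs in a literal $\neg A\in C$ with $A\sigma\in\At_v$.
\item[(b)] If $C$ is an $e$-clause with tuple $\bar u$, then $v=(e,\bar u\sigma)$, and atoms of $\At_v$ occur only positively in $C\sigma$.
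\end{itemize}
\end{lemma}
\begin{proof}
Let $C$ be flat. If $\sigma$ maps all its variables to constants, then $v=v_0$ and the claims are immediate. Otherwise choose a variable $x$ with $x\sigma$ of maximal depth, and let $v'$ be the site at which $x\sigma$ is new. For any variable $y$ there is a literal $\neg A\in C$ containing $x$ and $y$. The atom $A\sigma$ lies in some block and has $x\sigma$ among its deepest arguments. So $v'$ is a site of the trail, $A\sigma\in\At_{v'}$, and $y\sigma\in B_{v'}$. By (B1), no atom of $C\sigma$ lies in a later block, so $v'=v$.

Let $C$ be an $e$-clause. Some $f_j(\bar u\sigma)$ is an argument of a defined atom, so $v'=(e,\bar u\sigma)$ is a site of the trail by (B2). All arguments of $C\sigma$ lie in $B_{v'}$. The atoms of $C\sigma$ in $\At_{v'}$ come exactly from the literals containing a term $f_j(\bar u)$, which are positive. Again $v'=v$ by (B1).
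\end{proof}

\begin{lemma}[Shape of Learned Clauses] \label{lem:shape}
Let $N$ be loosely guarded. Every clause learned by the block strategy is an $e$-clause for some $e$ or a positive ground flat clause, and no atom occurs in it twice. Every retracted literal is a decision.
\end{lemma}
\begin{proof}
By induction over the run, we may assume that $N\cup U$ consists of admissible clauses and that the conflict trail is a block trail built as described.

\emph{Reasons.} Let $A\in\At_v$ be propagated with an instance $R\tau$ that is false in $\Gamma^*,\neg A$. The last block of this block trail belongs to $v$ and has no positive literal. So atoms of $\At_v$ occur only positively in $R\tau$. If $R$ is flat, it has no variable by Lemma~\ref{lem:local}(a). Then $v=v_0$, and $R$ is positive and ground. Otherwise, by Lemma~\ref{lem:local}(b), $v=(e,\bar t)$ and $R$ is an $e$-clause whose tuple is mapped to $\bar t$ by $\tau$.

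\emph{The first conflict clause.} A conflict arises by propagating an atom $A$ in the last block, and the false instance contains $\neg A$. By Lemma~\ref{lem:local}(b) the clause is not an $e$-clause. So it is flat and loosely guarded.

\emph{A round.} Suppose a round starts with $D\cdot\sigma$, where $D$ is flat and loosely guarded, and let $v$ be its site. Each literal $\neg A\in D$ with $A\sigma\in\At_v$ is resolved once. No other literal is resolved, as the reasons contribute no negative literals on $\At_v$. Let $R_1,\ldots,R_h$ be variable-disjoint copies of the clauses from which these reasons were obtained, before the factoring built into Propagate, and extend $\sigma$ by their groundings. Let $\eta$ be the composition of the unifiers of that factoring and of the Resolve and Factorize steps of the round. Then $\eta$ is a most general simultaneous unifier of certain pairs of atoms of $D,R_1,\ldots,R_h$, each of which is unified by $\sigma$. The resulting clause $D'$ consists of the $\eta$-instances of the unresolved literals, without duplicates. Atoms of $\At_v$ occur only positively in $D'\sigma$. Since $D'\sigma$ is false, $D'$ has no complementary pair.

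If $v=v_0$, then $\eta$ binds each variable of $D$ to a constant, by Lemma~\ref{lem:local}(a). So $D'$ is positive, ground and flat. It is $\bot$ or it is learned.

Now let $v=(e,\bar t)$. Then $D$ has a variable, so $h\geq1$ by Lemma~\ref{lem:local}(a). Let $\bar u_i$ be the tuple of $R_i$. The literals $\neg G_e(\bar u_i)$ are not resolved and all have the instance $\neg G_e(\bar t)$. So Factorize merges them, and $\bar u_i\eta$ is the same tuple $\bar u$ for all $i$. By Lemma~\ref{lem:local}(a), $\eta$ identifies each variable of $D$ with an argument of some $R_i$. Hence each argument in $D'$ is a constant, a component of $\bar u$, or a term $f_j(\bar u)$.

It remains to see that $\bar u$ consists of variables and constants. Define a map $\pi$ on $B_v$ that fixes the constants, sends the different non-constant components of $\bar t$ to different fresh variables, and sends $f_j(\bar t)$ to $f_j(\pi(\bar t))$. By Lemma~\ref{lem:local}, $\sigma$ maps each variable $y$ of $D,R_1,\ldots,R_h$ into $B_v$, so we can define a substitution $\rho$ by $y\rho=\pi(y\sigma)$. Every argument $s$ in these clauses satisfies $s\rho=\pi(s\sigma)$. This is clear for variables and constants, and for $s=f_j(\bar u_i)$ it follows from $\bar u_i\sigma=\bar t$. So $\rho$ unifies every pair of their atoms that $\sigma$ unifies, and $\eta$ is at least as general as $\rho$. Thus $\bar u=\bar u_1\eta$ has the instance $\bar u_1\rho=\pi(\bar t)$. As $\pi(\bar t)$ consists of variables and constants, so does $\bar u$.

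The literals of $D'$ that contain a term $f_j(\bar u)$ are exactly those whose instances have their atoms in $\At_v$, so they are positive. If there is such a literal, $D'$ is an $e$-clause and is learned. Otherwise $D'$ is flat and $\neg G_e(\bar u)$ contains all its variables, so the next round again starts with a loosely guarded flat clause.

\emph{Backtracking.} Let $\Gamma_0,K$ be the shortest prefix that falsifies the learned clause. The false instance contains $\comp(K)$, whose atom lies in the last block of this prefix. By Lemma~\ref{lem:local}(b), or because the clause is positive, $\comp(K)$ is positive. So $K$ is a decision.
\end{proof}

\begin{example}
Let $N$ consist of $P(a)$, the witness clause $e=\neg P(x)\lor H(x,f(x))$, and $\neg H(x,y)\lor P(y)$. The root block is $\neg H(a,a)^d,P(a)$, and the block of $(e,a)$ is
\[\neg P(f(a))^d,\ \neg H(f(a),a)^d,\ \neg H(f(a),f(a))^d,\ H(a,f(a)).\]
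The third clause is now false, and one round teaches the $e$-clause $\neg P(x)\lor P(f(x))$. With this clause, the blocks of $(e,a)$, $(e,f(a))$ and $(e,f^2(a))$ are completed without any further conflict. The remaining request $(e,f^3(a))$ is similar to $(e,f^2(a))$. So the trail is closed and $N$ is satisfiable. Exhaustive propagation would not terminate on $N$ without a bound.
\end{example}

\begin{theorem}[SCL Decides the Loosely Guarded Fragment] \label{theo:lgf}
Let $N$ be a loosely guarded clause set of size $s$. Every run of the block strategy is regular, has trails of length at most $(\mu+1)\,m$, learns at most $(|E|\,m+1)\,3^m$ clauses, and terminates. It derives $\bot$ if and only if $N$ is unsatisfiable. It can be executed in time $2^{O(m+s\log s)}$, which is doubly exponential in $s$, and singly exponential for fixed $w$.
\end{theorem}
\begin{proof}
Regularity is built into the strategy. A block trail has at most $\mu+1$ blocks, each with at most $m$ literals.

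Consider the learned clauses described in Lemma~\ref{lem:shape}. Up to renaming, such an $e$-clause is determined by its tuple, for which there are at most $m$ choices, and by stating for each of at most $m$ atoms whether it occurs positively, negatively or not at all. There are at most $2^m$ positive ground flat clauses without duplicates. By Lemma~\ref{lem:regular}, no variant of an existing clause is learned. This gives the bound on the learned clauses.

The trail only grows between conflict analyses, so the run is finite. If it does not derive $\bot$, it stops at a conflict-free trail whose blocks are complete and whose requested sites are all similar to sites of the trail. By (B1) this trail is closed. Soundness and Lemma~\ref{lem:model} give correctness.

For the running time, represent a new term by its function symbol and a pointer to its site. By Lemma~\ref{lem:local}, a search for false instances has to inspect, for each site of the trail, at most one instance of each $e$-clause and at most $(w+q)^s$ instances of each flat clause. This covers the tests in Decide, Propagate, Conflict and Backtrack. An analysis has at most $\mu+1$ rounds. The clauses in a round have $O((s+m)^2)$ literals. Their terms contain no nested non-constant function symbols, because all unifiers are at least as general as the substitution $\rho$ above, or as $\sigma$ at the root. So the total time is polynomial in $s$, $3^m$ and $(w+q)^s$.
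\end{proof}

These time bounds match the 2EXPTIME-hardness of the problem and its EXPTIME-hardness for fixed arity~\cite{Gr99,CGK13}.

\section{Conclusion} \label{sec:conclusion}

We have strengthened the guarantees of SCL(FOL) in three ways.
(i)~In a finite asserting run, all learned clauses are non-redundant for a single semantic tree, and their number is bounded in terms of the trail length alone.
(ii)~The worst-case number of learned clauses on $n$ atoms is exactly $3^n-2^n-1$ for regular runs and $2^{n-1}-1$ for asserting runs, which no strategy can improve.
(iii)~With a blocking test, regular strategies decide the equality-free triguarded and loosely guarded fragments without a bounding literal, the latter with optimal complexity.

The block strategy postpones the propagation of a learned clause to the second phase of a block. It therefore has the non-redundancy guarantee of regular runs, and we do not claim the static one for it. We leave open whether an asserting strategy can reach the same complexity, and whether the results carry over to SCL with equality.

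\end{document}
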